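# The Unpenalized Likelihood Ratio Test for the Number of Components in Normal Mixture Regressions with Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood ratio tests of $M_0$ against $M_0+1$ components in normal mixture panel regressions have so far required a fixed lower bound on the mixing proportions, together with a penalty or bound on the variances. This paper removes both devices and allows any number $k$ of additional components, provided the panel length $T$ exceeds the number of regressors. With $r$ component-specific coefficients, the unrestricted statistic minus $2kr(T-r)^{-1}\log n$ has an explicit limit law, which is Gumbel for $k=1$. We also determine the effect of a lower bound $\epsilon_n$ on the proportions. The limit of Hao and Kasahara (2022), extended to every $k$, holds without a penalty for $\epsilon_n=n^{-a}$ with $a<1/2$. The extreme-value limit holds up to $n\epsilon_n\approx r^2\log n/\{T(T-r)\}$. Both thresholds are sharp, and we find the exact growth rate between them.

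## 1 Introduction

In a finite mixture model, each unit belongs to one of a few unobserved types. Economists use such models to describe permanent differences among workers and firms (e.g., Heckman and Singer, 1984), and each application must settle on the number of types.

The null distribution of the likelihood ratio test (LRT) for this number is known when the parameter space is compact and the Fisher information is finite (Dacunha-Castelle and Gassiat, 1999; Liu and Shao, 2003). Normal components with unknown variances fall outside that theory for three reasons (Chen and Li, 2009; Kasahara and Shimotsu, 2015): (i) a vanishing component can carry infinite information, (ii) a component with a small variance can inflate the likelihood, and (iii) the scores for the mean and the variance are collinear at second order.

Hao and Kasahara (2022) show that panel data remove (iii) but not (i) or (ii). They therefore keep the mixing proportions above a fixed $\epsilon>0$ and penalize small variances. Their main result is that the resulting statistic for $M_0$ against $M_0+1$ components converges to a maximum of $M_0$ squared cone projections. Their EM test, which takes finitely many steps from fixed proportions, has the same limit. Hao and Kasahara (2025) extend the analysis to dynamic panels and normal-mixture errors, with bounds on both proportions and variances. For the ordinary LRT, these papers establish divergence. To our knowledge, its limit law has not been found.

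This paper derives that law and describes how it turns into the known one as the lower bound $\epsilon_n$ on the proportions increases. Let $r$ be the number of component-specific coefficients, including the intercept, and let $m=T-r$. The unpenalized statistic $LR_n$ for $M_0$ against $M_0+k$ components behaves as follows under the null.

| Lower bound on the proportions | Behavior of $LR_n$ | Result |
|---|---|---|
| $\epsilon_n=c\,n^{-1}\log n$, $0\le c<r^2/(Tm)$ | explicit extreme-value limit after centering | Proposition 3 |
| fixed, or $\epsilon_n=n^{-a}$ with $a<1/2$ | cone-projection limit | Proposition 4 |
| between these, $\epsilon_n=n^{-a+o(1)}$ | $LR_n/\log n\to 2kr(2a-1)/T$ | Proposition 5 |

The paper makes three contributions. First, and mainly, it obtains the null distribution of the LRT with no penalty, no bound on the proportions, and no compactness. Second, it extends the Hao–Kasahara limit to every $k$, shows that it needs no penalty, and finds the exact exponent at which a shrinking bound destroys it. Third, it gives closed-form critical values, a consistent sequential procedure, and the condition under which the unrestricted Bayesian information criterion (BIC) is consistent.

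Extreme-value limits are known for normal location mixtures with known variance, where the LRT grows like $\log\log n$ (Hartigan, 1985; Bickel and Chernoff, 1993; Liu and Shao, 2004). Those limits come from the maximum of a Gaussian score process. Ours has order $\log n$ and comes from $k$ individual units. Battey, McCullagh, and Xiang (2024) study infinite information when both component densities are known. Cone limits of the type in Proposition 4 go back to the general theory cited above and to Kasahara and Shimotsu (2012); see also Le et al. (2026).

Section 2 sets out the model. Section 3 treats the unrestricted test, and Section 4 treats lower bounds on the proportions. Section 5 discusses estimation of the number of components, and Section 6 concludes. Proofs are in the appendices. We write "w.p.a.1" for "with probability approaching one."

## 2 Heteroskedastic normal mixture regression model for panel data

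We observe i.i.d. units $W_i=(Y_i,X_i,Z_i)$, $i=1,\dots,n$, with $T$ fixed. Here $Y\in\mathbb R^T$, $X$ is a $T\times r$ matrix whose first column is the intercept, and $Z$ is $T\times p$ with $p\ge0$. For $\gamma\in\mathbb R^p$ and $\theta=(\beta,\sigma^2)\in\Theta:=\mathbb R^r\times(0,\infty)$, let
$$f_{\gamma,\theta}(w)=(2\pi\sigma^2)^{-T/2}\exp\{-|y-x\beta-z\gamma|^2/(2\sigma^2)\}.$$
Let $\mathcal F_M(\epsilon)$ be the set of mixtures $g=\sum_{j=1}^M\alpha_jf_{\gamma,\theta_j}$ with all $\alpha_j\ge\epsilon$. The true density is $f_0=\sum_{h=1}^{M_0}\alpha_h^*f_h^*$, where $f_h^*=f_{\gamma^*,\theta_h^*}$, the $\alpha_h^*$ are positive, and the $\theta_h^*$ are distinct. For fixed $k\ge1$, define
$$\ell_n(g)=\sum_{i=1}^n\log\frac{g(W_i)}{f_0(W_i)},\qquad \hat\ell_M(\epsilon)=\sup_{g\in\mathcal F_M(\epsilon)}\ell_n(g),\qquad LR_n=2\{\hat\ell_{M_0+k}(\epsilon_n)-\hat\ell_{M_0}(0)\}.$$
The ordinary LRT has $\epsilon_n=0$. Put $m=T-r$ and $V=1+|X|+|Z|$.

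**Assumption 1.** (a) $T>r+p$. (b) $\mathbb E[(X,Z)^\top(X,Z)\,1\{\operatorname{rank}X=r\}]$ is finite and positive definite.

Some condition like (a) is needed without a penalty. If $(X_i,Z_i)$ has rank $T$, one component can fit unit $i$ exactly and the likelihood is infinite. Part (b) requires the component-specific regressors to vary over time for a positive fraction of units. With no covariates, Assumption 1 says only that $T\ge2$.

Unless indicated otherwise, integrals are with respect to $dy\,dP_{X,Z}$. Let $H^2(g)=\int(\sqrt g-\sqrt{f_0})^2$.

**Proposition 1.** Suppose that Assumption 1 holds, and fix $M$. Then $\hat\ell_M(0)<\infty$ almost surely. Moreover, there is a constant $C$ such that, w.p.a.1,
$$\ell_n(g)\le C(\log n)^4-nH^2(g)/2\quad\text{for all }g\in\mathcal F_M(0).$$

## 3 Unrestricted likelihood ratio test for $H_0:M=M_0$ against $H_A:M=M_0+k$

Let $d_i$ be the distance from $Y_i-Z_i\gamma^*$ to the column space of $X_i$. The best fit to unit $i$ alone gives the likelihood ratio
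$$\Lambda_i:=\sup_\theta\frac{f_{\gamma^*,\theta}(W_i)}{f_0(W_i)}=\frac{c_T\,d_i^{-T}}{f_0(W_i)},\qquad c_T=\Big(\frac T{2\pi e}\Big)^{T/2}.$$
Write $\Lambda_{(1)}\ge\Lambda_{(2)}\ge\cdots$ for the ordered values, and define
$$K=\frac{(T/2e)^{m/2}}{\Gamma(m/2+1)}\,\mathbb E\Big[1\{\operatorname{rank}X=r\}\det(X^\top X)^{1/2}\int_{\mathbb R^r}f_0(X\beta+Z\gamma^*,X,Z)^{r/T}d\beta\Big].\tag{1}$$

**Proposition 2.** Under Assumption 1, $\Pr(\Lambda_i>\lambda)\sim K\lambda^{-m/T}$ as $\lambda\to\infty$. Moreover, $K_1\le K\le M_0^{m/T}K_1$, where
$$K_1=\frac{(T/2e)^{m/2}(T/r)^{r/2}}{\Gamma(m/2+1)}\Pr(\operatorname{rank}X=r).$$

**Assumption 2.** (a) $V$ has finite moments of all orders. (b) $(m,p)\ne(2,1)$.

Let $\nu_n=\max(1,n\epsilon_n)$ and $\omega_n=\nu_ne^{-\nu_n}$, so that $\omega_n=1/e$ for the ordinary LRT. Let $G_1<G_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. The next proposition is our main result.

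**Proposition 3.** Suppose that Assumptions 1 and 2 hold and that $\epsilon_n=0$ or, more generally, $\limsup n\epsilon_n/\log n<r^2/(Tm)$. Then
$$LR_n=2\sum_{j=1}^k\log\frac{\omega_n\Lambda_{(j)}}n+o_p(1),\tag{2}$$
and
$$LR_n-2k\Big\{\frac rm\log n+\frac Tm\log K+\log\omega_n\Big\}\ \overset d\to\ -\frac{2T}m\sum_{j=1}^k\log G_j.\tag{3}$$

For $k=1$, the limit has the Gumbel distribution function $\exp(-e^{-mx/(2T)})$. The true parameter enters only through $K$, and $K=K_1$ when $M_0=1$.

Hao and Kasahara (2022, Proposition 1) prove divergence by placing a component of weight $1/n$ on the unit with the smallest sample variance. The lower bound in (2) refines their construction. The substance of Proposition 3 is the matching upper bound: nothing else in the noncompact parameter space does better by more than $o_p(1)$. This includes the components with infinite Fisher information.

## 4 Likelihood ratio test with a lower bound on the mixing proportions

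Let $t=(\dot\gamma,(\pi_h,b_h,A_h)_{h\le M_0})$, where $\dot\gamma\in\mathbb R^p$, $\pi_h\in\mathbb R$, $b_h\in\mathbb R^{r+1}$, and $A_h$ is a symmetric matrix of order $r+1$. Define the score
$$s_t=\frac1{f_0}\sum_{h=1}^{M_0}\Big\{\alpha_h^*\dot\gamma^\top\nabla_\gamma f_h^*+\pi_hf_h^*+b_h^\top\nabla_\theta f_h^*+\operatorname{tr}(A_h\nabla_{\theta\theta^\top}f_h^*)\Big\}$$
and the closed cone
$$\mathcal C_k=\Big\{t:\ \sum_h\pi_h=0,\ A_h\succeq0\text{ for all }h,\ \sum_h\operatorname{rank}A_h\le k\Big\}.$$
Let $S(t)$ be the centered Gaussian linear form with covariance $\mathbb E[s_ts_{t'}]$, and let $Q(t)=2S(t)-\mathbb Es_t^2$.

**Proposition 4.** Suppose that Assumption 1 holds and $\mathbb EV^\kappa<\infty$ for some $\kappa\ge8$. Suppose that $n^{-a}\le\epsilon_n\le\bar\epsilon$ for large $n$, where $a<1/2-2/\kappa$ and $\bar\epsilon<\min_h\alpha_h^*/(k+1)$. Then the quadratic form $\mathbb Es_t^2$ is positive definite, and
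$$LR_n\overset d\to\max_{\mathcal C_k}Q-\max_{\mathcal C_0}Q.$$

When $k=1$, at most one $A_h$ is nonzero and it has rank one. Maximizing over $(\dot\gamma,\pi,b)$ then gives the limit in Propositions 4 and 7 of Hao and Kasahara (2022). Under their eighth-moment condition, any $a<1/4$ is allowed. Under Assumption 2(a), any $a<1/2$ is allowed.

**Proposition 5.** Suppose that Assumptions 1 and 2 hold and $\operatorname{rank}X=r$ almost surely. If $\log(1/\epsilon_n)/\log n\to a\in[1/2,1]$ and $\liminf n\epsilon_n/\log n\ge r^2/(Tm)$, then
$$\frac{LR_n}{\log n}\overset p\to\frac{2kr(2a-1)}T.$$

Hence the conclusion of Proposition 4 fails for $\epsilon_n=n^{-a}$ whenever $a>1/2$. Likewise, (3) fails for $n\epsilon_n=c\log n$ whenever $c>r^2/(Tm)$. Its centering is then $2k(r/m-c+o(1))\log n$, which is below the true rate $2k(r/T)\log n$.

## 5 Sequential hypothesis testing and the BIC

In this section $\epsilon_n=0$. To test $M$ against $M+k$ components, take any $M$-component fit whose log-likelihood is within 1 of the supremum. Let $\hat K$ be the sample analogue of (1) at this fit. Reject at level $q$ if
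$$2\{\hat\ell_{M+k}(0)-\hat\ell_M(0)\}>2k\Big\{\frac rm\log n+\frac Tm\log\hat K-1\Big\}+c_k(q),\tag{4}$$
where $c_k(q)$ is the upper $q$-quantile of the limit in (3). In particular, $c_1(q)=-(2T/m)\log\{-\log(1-q)\}$.

Fix $\bar M>M_0$. Let $\hat M$ be the first $M$ that is not rejected against $\bar M$ at level $q_n$, or $\bar M$ if all are rejected. Let $\hat M_{\rm BIC}$ maximize $2\hat\ell_M(0)-(r+2)M\log n$ over $M\le\bar M$.

**Proposition 6.** Suppose that Assumptions 1 and 2 hold.

(a) The rejection probability of (4) tends to $q$ if $M=M_0$, and to one if $M<M_0\le M+k$.

(b) If $q_n\to0$ and $\log q_n=o(n)$, then $\hat M\to_pM_0$.

(c) If $m\ge2$ or $r=1$, then $\hat M_{\rm BIC}\to_pM_0$. If $m=1$ and $r\ge3$, then $\hat M_{\rm BIC}\to_p\bar M$. If $m=1$ and $r=2$, then $\hat M_{\rm BIC}\to_d\min(M_0+N,\bar M)$, where $N$ is Poisson with mean $Ke^{-1/3}$.

The last case is a three-period panel with one regressor. If $X$ has full rank almost surely, then $Ke^{-1/3}\ge0.90$, so the unrestricted BIC overfits with limiting probability at least $0.59$. The bounds under which Hao and Kasahara (2025) prove the BIC consistent therefore cannot simply be dropped.

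## 6 Conclusion

When the panel is longer than the number of regressors, the ordinary LRT for the number of components has an explicit null limit. The cone-projection limit needs no penalty and survives until the bound on the proportions reaches $n^{-1/2+o(1)}$.

We have not treated local power, finite-sample accuracy, or second-order terms in Proposition 5. Proposition 3 also leaves out $(m,p)=(2,1)$, where the smallest $d_i$ has the same order as the estimation error of $\gamma$. Designs that violate Assumption 1 are outside our results, and for them the penalized test remains the available method.

## Appendix A. Proofs of propositions

Replacing $Y$ by $Y-Z\gamma^*$, we take $\gamma^*=0$. A mixture is identified with its parameter vector. We write $g(A)=\int_Ag$, $\|g\|_1=\int|g|$, and $\|\psi\|_2^2=\mathbb E\psi(W)^2$. Positive constants $c,C$ may change from line to line, and inequalities are meant for large $n$. The lemmas are in Appendix B, and the only proposition they use is Proposition 1, which needs only Lemma 1.

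For $\delta\in(0,1)$ we have $\int f_0^\delta\le\sum_h\int(f_h^*)^\delta<\infty$. Therefore
$$\Pr\{f_0(W)<u\}\le C_\delta u^{1-\delta}.\tag{5}$$

We use one of two truncations.

- **(T1)** For Proposition 4, $B_n=n^{1/\kappa}$ and $D_n=(\log n)^2$.
- **(T2)** Under Assumption 2(a), choose $B_n=n^{o(1)}$ with $B_n\ge\log n$ and $n\Pr(V>B_n)\to0$. Let $D_n=B_n^5$.

Let $\mathcal W_n=\{w:V\le B_n,\ f_0(w)\ge e^{-D_n}\}$. By (5), $\Pr(W\notin\mathcal W_n)=o(1/n)$, so we work on the event that all $W_i\in\mathcal W_n$. The symbol $L_n$ denotes any quantity of the form $CD_n^C$, so $L_n=n^{o(1)}$. Finally, put $\gamma_n=n^{-1/2}(\log n)^4$ and
$$\mathcal H_n=\{g:nH^2(g)\le(\log n)^5\},\qquad\mathcal N_n=\{g:\|g-f_0\|_1\le n^{-1/2}(\log n)^3\}.$$
Since $\|g-f_0\|_1\le2H(g)$, we have $\mathcal H_n\subset\mathcal N_n$. Proposition 1 implies that $\ell_n<-1$ outside $\mathcal H_n$, w.p.a.1.

### Proof of Proposition 1

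We truncate the log-likelihood ratio, as in Wong and Shen (1995). Let $\tilde d_i$ be the distance from $Y_i$ to the column space of $(X_i,Z_i)$. Given the covariates and the type, $\tilde d_i$ is a multiple of a chi variable with at least one degree of freedom. Hence $\Pr(\tilde d_i\le u)\le Cu$. Every mixture satisfies $g(W_i)\le c_T\tilde d_i^{-T}$, which proves finiteness.

W.p.a.1, all $\tilde d_i\ge n^{-2}$ and, by (5), all $f_0(W_i)\ge n^{-3}$. Then $\ell_n(g)\le\sum_i\psi_g(W_i)$ for every $g$, where
$$\psi_g=\max\big[-2,\ \min\{\log(g/f_0),(2T+4)\log n\}\big].$$
We have $\psi_g\le2(\sqrt{g/f_0}-1)$ and $|\psi_g|\le C|\sqrt{g/f_0}-1|$. Thus $\mathbb E\psi_g\le-H^2(g)$ and $\|\psi_g\|_2\le CH(g)$. Lemma 1 gives
$$\ell_n(g)\le-nH^2(g)+C(\log n)^2\{\sqrt nH(g)+\log n\},$$
and the claim follows. ∎

### Proof of Proposition 2

Condition on the covariates. Let $r'=\operatorname{rank}X\ge1$ and $m'=T-r'$. Write $y=u+v$, with $u$ in the column space of $X$ and $v$ orthogonal to it. Then $\Lambda>\lambda$ means $|v|^Tf_0(u+v)<c_T/\lambda$.

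If $|v|>1$, this forces $f_0<c_T/\lambda$. By (5) with $\delta<r/T$, that event has probability $o(\lambda^{-m/T})$.

If $|v|\le1$, then $cf_0(u)\le f_0(u+v)\le f_0(u)$. With $v=\lambda^{-1/T}\xi$, this part has conditional probability
$$\lambda^{-m'/T}\iint_{|\xi|\le\lambda^{1/T}}f_0(u+\lambda^{-1/T}\xi)\,1\{|\xi|^Tf_0(u+\lambda^{-1/T}\xi)<c_T\}\,d\xi\,du.$$
The integrand is dominated by $f_0(u)1\{c|\xi|^Tf_0(u)<c_T\}$. The integral of this bound is $C\int f_0(u)^{r'/T}du$, which is bounded uniformly in $X$. Hence the designs with $r'<r$ contribute $o(\lambda^{-m/T})$. For $r'=r$, the double integral tends to
$$\frac{\pi^{m/2}}{\Gamma(m/2+1)}\,c_T^{m/T}\int f_0(u)^{r/T}du.$$
Dominated convergence over $X$ and the substitution $u=X\beta$ give the constant (1).

The bounds on $K$ follow from $\int f_h^*(u)^{r/T}du=(T/r)^{r/2}$ and
$$\sum_h\alpha_h^*(f_h^*)^{r/T}\le f_0^{r/T}\le\sum_h(\alpha_h^*f_h^*)^{r/T},\qquad\sum_h(\alpha_h^*)^{r/T}\le M_0^{m/T}.\qquad∎$$

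### Proof of Proposition 3

Put $U_i=\omega_n\Lambda_i/n$ and $z_n=\omega_nn^{r/m}$. By Proposition 2, the points $nK\Lambda_i^{-m/T}$ converge to a unit-rate Poisson process. Hence
$$(U_{(j)}/z_n)_{j\le k}\overset d\to\big((K/G_j)^{T/m}\big)_{j\le k},\tag{6}$$
and it suffices to prove (2).

*Step 1: the common coefficient.* Since $\Pr(d_i\le u)\le Cu^m$, we have $\min_id_i\ge n^{-1/m}/\log n$ w.p.a.1. Moving $\gamma$ by at most $\gamma_n$ changes $d_i$ by at most $B_n\gamma_n$. Our assumptions give $p=0$ or $m\ge3$. Therefore, uniformly in $i$ and $|\gamma|\le\gamma_n$,
$$\sup_\theta f_{\gamma,\theta}(W_i)/f_0(W_i)=(1+o(1))\Lambda_i.\tag{7}$$

*Step 2: lower bound.* Take $\hat g\in\mathcal F_{M_0}(0)$ with $\ell_n(\hat g)\ge\hat\ell_{M_0}(0)-1/n$. Then $\hat g\in\mathcal H_n$. By Lemma 3, $\hat g$ has no far component, $|\hat\gamma|\le\gamma_n$, and $\hat g/f_0\to1$ uniformly on $\mathcal W_n$.

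Let $\theta_j$ maximize $f_{\hat\gamma,\theta}$ at the unit with the $j$-th largest $\Lambda_i$, and put
$$g=(1-k\nu_n/n)\hat g+(\nu_n/n)\sum_{j\le k}f_{\hat\gamma,\theta_j}\in\mathcal F_{M_0+k}(\epsilon_n).$$
At each of these $k$ units keep only its own component, and at the other units keep only $\hat g$. By (7),
$$\ell_n(g)-\ell_n(\hat g)\ge(n-k)\log\Big(1-\frac{k\nu_n}n\Big)+\sum_{j\le k}\log\frac{\nu_n\Lambda_{(j)}}n+o(1)=\sum_{j\le k}\log U_{(j)}+o(1).$$

*Step 3: separating the light components.* This step uses only $\nu_n=n^{o(1)}$. Fix $\delta>0$ and take $\zeta$ and $\Delta_n$ from Lemma 5. Let $g\in\mathcal F_{M_0+k}(\epsilon_n)\cap\mathcal H_n$. Call a component *light* if its weight is below $n^{\zeta-1}$. Label the light components $1,\dots,l$, let $\bar\alpha$ be their total weight, and write
$$g=(1-\bar\alpha)g_1+\sum_{j\le l}\alpha_jf_{\gamma,\theta_j}.$$
Then $g_1\in\mathcal F_{M_0+k-l}(n^{\zeta-1})$, and $g_1\in\mathcal N_n$ because $\|g-g_1\|_1\le2\bar\alpha$. Lemma 3 gives $l\le k$, $|\gamma|\le\gamma_n$, and $(1-\bar\alpha)g_1\ge f_0/(1+2n^{-1/4})$ on $\mathcal W_n$. By definition of $\hat\ell_{M_0}$ and by Lemma 4, w.p.a.1,
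$$\ell_n(g_1)\le\begin{cases}\hat\ell_{M_0}(0),&l=k,\\(k-l)(r/T+\delta)\log n,&l<k.\end{cases}\tag{8}$$

Put $\alpha_j'=(1+2n^{-1/4})\alpha_j$, so that $n\sum_j(\alpha_j'-\alpha_j)=o(1)$. Let $\Pi_j(I)$ be the quantity in Lemma 5 evaluated at $(\alpha_j',\gamma,\theta_j)$. Expanding the product over units gives
$$e^{\ell_n(g)-\ell_n(g_1)}\le e^{-n\bar\alpha}\prod_{i=1}^n\Big\{1+\sum_{j\le l}\alpha_j'\frac{f_{\gamma,\theta_j}(W_i)}{f_0(W_i)}\Big\}=(1+o(1))\sum_{I_1,\dots,I_l\text{ disjoint}}\ \prod_{j\le l}\Pi_j(I_j).$$

Since $\sup_{x\ge n\epsilon_n}xe^{-x}=\omega_n$, (7) gives $\Pi_j(\{i\})\le(1+o(1))U_i$. Let $i_j$ maximize $\Pi_j(\{i\})$. Because $\Pi_j(\{i\})\Pi_j(\{i'\})\le\Pi_j(\{i,i'\})$, Lemma 5 yields
$$\Big(\sum_{i\ne i_j}\Pi_j(\{i\})\Big)^2\le2\sum_{i<i'}\Pi_j(\{i\})\Pi_j(\{i'\})\le2\Delta_n.$$
Therefore $\sum_{I\ne\{i_j\}}\Pi_j(I)\le1+\sqrt{2\Delta_n}+\Delta_n\le4\Delta_n$.

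The term with $I_j=\{i_j\}$ for all $j$ occurs only if the $i_j$ are distinct. Hence, w.p.a.1 and uniformly over $g$ with $l\ge1$,
$$e^{\ell_n(g)-\ell_n(g_1)}\le(1+o(1))\prod_{j\le l}U_{(j)}+C\Delta_n(U_{(1)}+\Delta_n)^{l-1}.\tag{9}$$
If $l=0$, then $g=g_1$.

*Step 4: upper bound.* Note that $r/m-r^2/(Tm)=r/T$ and $2r/(2T-r)<r/m$. We can therefore choose $\delta$ so that
$$z_n\ge n^{r/T+2\delta}\qquad\text{and}\qquad 2r/(2T-r)+\delta<r/m.$$
Then $\Delta_n/z_n\to0$. By (6) and (9), uniformly in $g$,
$$\ell_n(g)\le\ell_n(g_1)+\sum_{j\le l}\log U_{(j)}+o_p(1).$$
If $l<k$, then (6) and (8) give $\ell_n(g_1)\le\sum_{l<j\le k}\log U_{(j)}$ w.p.a.1. Since $\hat\ell_{M_0}(0)\ge0$, for every $l$ we obtain
$$\ell_n(g)\le\hat\ell_{M_0}(0)+\sum_{j\le k}\log U_{(j)}+o_p(1).$$
Together with Step 2, this proves (2). ∎

### Proof of Proposition 4

Positive definiteness is part of Lemma 2. Since $f_h^*/f_0\le1/\alpha_h^*$ and $\mathbb EV^8<\infty$, we also have $\mathbb Es_t^4\le C|t|^4$.

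Use (T1), and choose $\eta$ with $1/\kappa<\eta<\min\{1/6,(1-2a)/4\}$. By Lemma 3, a mixture $g\in\mathcal N_n$ that lies in $\mathcal F_{M_0+k}(\epsilon_n)$ or in $\mathcal F_{M_0}(0)$ has no far component. Its vector $t$ therefore satisfies $|t|\le L_nn^{-1/2}$ and $\sum_h\pi_h=0$.

Put $v=(g/f_0-1-s_t)1_{\mathcal W_n}$. Lemma 3 gives $|v|\le L_nV^3n^{-1/2-\eta}$. Hence $\|v\|_2\le L_nn^{-1/2-\eta}$, and $|v|+|s_t|\le L_nn^{-1/8}$ on $\mathcal W_n$.

Given the covariates, $g-f_0-s_tf_0$ integrates to zero in $y$. On $\{f_0<e^{-D_n}\}$ we have $|y-x\beta_h^*|\ge c\sqrt{D_n}$ for every $h$. Normal tail bounds then give $|\mathbb Ev|\le CB_n^2e^{-cD_n}=o(1/n)$. By Lemma 1, $\sum_iv(W_i)=o_p(1)$ uniformly in $g$. Also, uniformly,
$$\sum_iv(W_i)^2=O_p(L_nn^{-2\eta}),\qquad\sum_is_t(W_i)^2=n\mathbb Es_t^2+O_p(L_nn^{-1/2}).$$
Expanding the logarithm, we obtain, uniformly,
$$2\ell_n(g)=Q_n(\sqrt n\,t)+o_p(1),\qquad Q_n(t):=2n^{-1/2}\sum_is_t(W_i)-\mathbb Es_t^2.\tag{10}$$

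Replace $A_h$ by $A_h-b_hb_h^\top/\{2(\alpha_h^*+\pi_h)\}$. This matrix is a positive multiple of the covariance matrix of a distribution on $|J_h|$ points, so its rank is at most $|J_h|-1$. The replacement puts $t$ in $\mathcal C_k$ and changes $\sqrt n\,t$ by at most $L_nn^{-1/2}$. Thus $2\hat\ell_{M_0+k}(\epsilon_n)\le\max_{\mathcal C_k}Q_n+o_p(1)$.

Conversely, let $t$ range over a bounded subset of $\mathcal C_k$. Choose integers $k_h\ge\operatorname{rank}A_h$ with sum $k$. A linear image of a regular simplex provides vectors $v_{h0},\dots,v_{hk_h}$ with
$$\sum_jv_{hj}=0,\qquad\frac{\alpha_h^*}{2(k_h+1)}\sum_jv_{hj}v_{hj}^\top=A_h.$$
Take $\gamma=n^{-1/2}\dot\gamma$. Give weight $(\alpha_h^*+n^{-1/2}\pi_h)/(k_h+1)$ to each point $\theta_h^*+n^{-1/2}b_h/\alpha_h^*+n^{-1/4}v_{hj}$. This mixture is in $\mathcal F_{M_0+k}(\epsilon_n)$. It is within $O(n^{-1/2})$ of $f_0$ in $L^1$ by Taylor's theorem, and its vector is $n^{-1/2}(t+o(1))$.

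Maximizers of $Q_n$ are $O_p(1)$, so (10) gives $2\hat\ell_{M_0+k}(\epsilon_n)=\max_{\mathcal C_k}Q_n+o_p(1)$. The same argument gives
$$2\hat\ell_{M_0}(0)=\max_{\mathcal C_0}Q_n+o_p(1)=O_p(1).\tag{11}$$
The central limit theorem and the continuous mapping theorem complete the proof. ∎

### Proof of Proposition 5

By (11), it suffices to study $\hat\ell_{M_0+k}(\epsilon_n)$. Use (T2).

*Upper bound.* For $a<1$, apply Lemma 4 with an exponent slightly above $a$. For $a=1$, we have $\nu_n=n^{o(1)}$ and $z_n\le n^{r/T+o(1)}$, so $\Delta_n\le n^{r/T+\delta+o(1)}$. Then (6), (8), and (9) give $\hat\ell_{M_0+k}(\epsilon_n)\le k(r/T+2\delta)\log n$ w.p.a.1, for every $\delta>0$.

*Lower bound.* For $a=1/2$, take $g=f_0$. Otherwise fix $0<2\eta<s<(2a-1)/T$ and put $\sigma=n^{-s}$. Choose $N\asymp n^{r(s-2\eta)}$ points $\beta$ within $n^{-\eta}$ of $\beta_1^*$ and at mutual distances at least $\sigma n^\eta$. Define
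$$R_\beta=\frac{f_{0,(\beta,\sigma^2)}}{f_0}1\{V\le B_n\}.$$
Since $\alpha_1^*f_1^*\le f_0\le C$, we have, uniformly in $\beta$,
$$R_\beta\le C\sigma^{-T},\qquad\mathbb ER_\beta=1-o(1/n),\qquad v_\beta:=\mathbb ER_\beta^2\asymp\sigma^{-T}.$$

Let $E_\beta$ be the set where the smallest singular value of $x$ is at least $n^{-\eta/2}$ and $|y-x\beta|\le\sigma\log n$. These sets are disjoint. Put $R_\beta'=R_\beta1_{E_\beta}$ and $R_\beta''=R_\beta-R_\beta'$. Because $X$ has full rank almost surely, $\mathbb E(R_\beta'')^2=o(\sigma^{-T})$ uniformly.

Let $x_n^2=2(1-\eta)\log N$. Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2) concerns a sum of independent centered variables bounded by $b$, with total variance $\varsigma^2$. It states that the sum exceeds $x\varsigma$ with probability at least $e^{-(1+o(1))x^2/2}$ if $x\to\infty$ and $xb/\varsigma\to0$. Since $n\sigma^T$ grows polynomially, each event
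$$\Big\{\sum_i\big(R_\beta'(W_i)-\mathbb ER_\beta'\big)>x_n\sqrt{nv_\beta}\Big\}$$
has probability at least $N^{-1+\eta+o(1)}$.

Two nonnegative variables with product zero are negatively quadrant dependent. This property is preserved under sums of independent pairs (Lehmann, 1966, Theorem 1). The events above are therefore pairwise nonpositively correlated. By Chebyshev's inequality, w.p.a.1 they occur for at least $k$ points $\beta_1,\dots,\beta_k$. By Bernstein's inequality and a union bound, the centered sums of $R_\beta''$ are uniformly $o_p(x_n\sqrt{nv_\beta})$.

Put $\alpha_j=x_n/\sqrt{nv_{\beta_j}}\asymp x_nn^{-(1+sT)/2}$, which exceeds $\epsilon_n$. Let
$$g=\Big(1-\sum_j\alpha_j\Big)f_0+\sum_j\alpha_jf_{0,(\beta_j,\sigma^2)},\qquad u=\sum_j\alpha_j(R_{\beta_j}-1).$$
Then $g/f_0=1+u$ at the data, and
$$\sum_iu(W_i)\ge(k-o_p(1))x_n^2,\qquad n\mathbb Eu^2=(k+o(1))x_n^2,\qquad\|u\|_\infty\le n^{-c}.$$
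Lemma 1 applied to $u^2$ gives $\sum_iu(W_i)^2=n\mathbb Eu^2+o_p(1)$. Hence $\ell_n(g)\ge(k/2-o_p(1))x_n^2$. Let $\eta\downarrow0$ and $s\uparrow(2a-1)/T$. ∎

### Proof of Proposition 6

For an $M$-component mixture, the expression inside the expectation in (1) is continuous in the parameter and bounded by $M^{m/T}(T/r)^{r/2}$.

If $M=M_0$, the fitted parameter is consistent up to labels, by Proposition 1 and Lemma 3. The uniform law of large numbers gives $\hat K\to_pK$, and (3) gives the level.

If $M<M_0$, some $J_h$ is empty, so Lemma 2 bounds $H$ away from zero on $\mathcal F_M(0)$. By Proposition 1, $\hat\ell_M(0)\le-cn$ w.p.a.1, whereas $\hat\ell_{M+k}(0)\ge0$ when $M+k\ge M_0$. Since $G_j\ge G_1$ and $\Pr(G_1<u)\le u$, the critical value is at most $C\log(n/q)$. This proves (a) and (b), and shows that the BIC does not underfit.

By (2) and (6), jointly over $k\le\bar M-M_0$, the BIC criterion at $M_0+k$ minus that at $M_0$ equals $k(2r/m-r-2)\log n$ plus a term that converges in distribution to
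$$2\sum_{j\le k}\{(T/m)\log(K/G_j)-1\}.$$
The sign of $2r/m-r-2$ gives the first two cases of (c). In the third case it is zero and $T/m=3$. The summands decrease in $j$ and are positive exactly when $G_j<Ke^{-1/3}$. ∎

## Appendix B. Auxiliary results and their proofs

Call a family of functions of $w$ *elementary* if it is given by one finite formula in $w$ and finitely many real parameters, using arithmetic, $\exp$, $\log$, and inequalities. The numbers $n$, $B_n$, and $D_n$ count as parameters. Every family to which we apply Lemma 1 is elementary.

**Lemma 1.** For an elementary family, w.p.a.1 every bounded member $\psi$ satisfies
$$\Big|\sum_i\{\psi(W_i)-\mathbb E\psi\}\Big|\le(\log n)^2\big(\sqrt n\|\psi\|_2+\|\psi\|_\infty\big).$$

*Proof.* The real exponential field is o-minimal (Wilkie, 1996), and a definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992). So the sets $A=\{\pm\psi>u\}$ form a VC class. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) give, w.p.a.1 and for all such $A$,
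$$\Big|\sum_i\{1_A(W_i)-\Pr(A)\}\Big|\le C\{\sqrt{n\Pr(A)\log n}+\log n\}.$$
Integrate over $0<u<\|\psi\|_\infty$. Use $\Pr(A)\le1$ for $u\le\|\psi\|_\infty/n$ and $\sqrt{\Pr(A)}\le\|\psi\|_2/u$ otherwise. ∎

Fix $\rho_0>0$ such that the closed balls of radius $\rho_0$ around the $\theta_h^*$ are disjoint and lie in $\Theta$. For a mixture $g$ and $\rho\le\rho_0$, let $J_h=\{j:|\theta_j-\theta_h^*|\le\rho\}$. Define $t_\rho(g)=(\gamma,(\pi_h,b_h,A_h)_h)$ by
$$\pi_h=\sum_{J_h}\alpha_j-\alpha_h^*,\qquad b_h=\sum_{J_h}\alpha_j(\theta_j-\theta_h^*),\qquad A_h=\frac12\sum_{J_h}\alpha_j(\theta_j-\theta_h^*)(\theta_j-\theta_h^*)^\top.$$
Components outside $\bigcup_hJ_h$ are called *far*. Their total weight is $-\sum_h\pi_h\le C|t_\rho(g)|$.

The next lemma adapts the strong identifiability argument of Chen (1995) and Gassiat and van Handel (2014) to a noncompact parameter space. Its use of repeated observations to separate the mean and variance scores follows Hao and Kasahara (2022).

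**Lemma 2.** Under Assumption 1, $s_t=0$ a.e. implies $t=0$. For each $M$ there is $C$ such that $\min\{1,|t_{\rho_0}(g)|\}\le C\|g-f_0\|_1$ on $\mathcal F_M(0)$.

*Proof.* We first show the following. If $s_tf_0$, plus a finite linear combination of densities $f_{0,\theta}$ with $\theta\notin\{\theta_h^*\}$, vanishes a.e. on $\{\operatorname{rank}x=r\}$, then $t=0$.

For $x$ of full rank, distinct values of $\theta$ give distinct normal densities. These are linearly independent over the polynomials, so the $h$-th summand of $s_tf_0$ vanishes for each $h$. Its Fourier transform in $y$ gives, for all $\xi\in\mathbb R^T$,
$$\pi_h+\mathrm i\alpha_h^*\xi^\top z\dot\gamma+b_h^\top\phi+\phi^\top A_h\phi=0,\qquad\phi=(\mathrm i\,\xi^\top x,\ -|\xi|^2/2)^\top.$$
Partition $b_h$ and $A_h$ according to $(\beta,\sigma^2)$, and compare terms by degree in $\xi$.

- Degrees four and three give $A_{h,\sigma\sigma}=0$ and $A_{h,\beta\sigma}=0$.
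- Degree two gives $b_{h,\sigma}I_T+2xA_{h,\beta\beta}x^\top=0$. Since $T>r$, both $b_{h,\sigma}$ and $A_{h,\beta\beta}$ vanish.
- Degree one gives $xb_{h,\beta}+\alpha_h^*z\dot\gamma=0$. By Assumption 1(b), $b_{h,\beta}=0$ and $\dot\gamma=0$.
- Degree zero gives $\pi_h=0$.

Now suppose that $\|g-f_0\|_1/\min\{1,|t_{\rho_0}(g)|\}\to0$ along a sequence. We pass to subsequences freely. The weights converge, and the conditional densities converge to $f_0$ in $L^1(dy)$ for a.e. $(x,z)$.

For a component with positive limiting weight, tightness bounds $\sigma_j$ and $x\beta_j+z\gamma$. By Assumption 1(b), $(\beta_j,\gamma)$ is then bounded. Taking weak limits and comparing conditional means gives $x\bar\beta+z\lim\gamma=x\sum_h\alpha_h^*\beta_h^*$ a.e., for some $\bar\beta$. Hence $\gamma\to0$.

We may assume that each $\theta_j$ converges in $\Theta$ or escapes in one of three ways: $\sigma_j\to\infty$; $|\beta_j|\to\infty$; or $\beta_j$ converges and $\sigma_j\to0$. An escaping density tends to zero a.e. on $\{\operatorname{rank}x=r\}$.

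Choose $\rho$ so small that $J_h$ eventually consists of exactly the components that converge to $\theta_h^*$. The difference $t_{\rho_0}-t_\rho$ is bounded by a constant times the far weight at radius $\rho$, so $|t_{\rho_0}|\le C|t_\rho|$. Thus $\|g-f_0\|_1/|t_\rho|\to0$.

We may assume that $t_\rho/|t_\rho|$ converges to a unit vector $t$ and that $\alpha_j/|t_\rho|$ converges for every far $j$. By Taylor's theorem, $(g-f_0)/|t_\rho|$ converges a.e. on $\{\operatorname{rank}x=r\}$ to a function of the form considered at the start. By Fatou's lemma this function vanishes. So $t=0$, a contradiction. ∎

**Lemma 3.** Fix $M$ and $\eta\in(0,1/6)$, with $\eta>1/\kappa$ under (T1). For $g\in\mathcal F_M(0)\cap\mathcal N_n$, take $\rho=n^{-\eta}$, $t=t_\rho(g)$, and $g^{\rm near}=\sum_h\sum_{J_h}\alpha_jf_{\gamma,\theta_j}$.

(a) We have $|\gamma|\le\gamma_n$, and both $|t|$ and the far weight are at most $L_nn^{-1/2+2\eta}$. In particular, every $J_h$ is nonempty. If no component is far, then $|t|\le L_nn^{-1/2}$.

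(b) On $\mathcal W_n$, we have $|s_t|\le L_nV^2|t|$ and $|g^{\rm near}/f_0-1-s_t|\le L_nV^3n^{-1/2-\eta}$.

(c) Under (T2), $|g^{\rm near}/f_0-1|\le L_nn^{-1/2+2\eta}$ and $g\ge(1-n^{-1/4})f_0$ on $\mathcal W_n$.

*Proof.* By Lemma 2,
$$|t_{\rho_0}|+\sum_j\alpha_j\min\{\rho_0,\min_h|\theta_j-\theta_h^*|\}^2\le Cn^{-1/2}(\log n)^3.$$
This gives (a).

Let $w\in\mathcal W_n$, $|\theta-\theta_h^*|\le n^{-\eta}$, $|\gamma|\le\gamma_n$, and $d=|y-x\beta_h^*|$. The mean of $f_{\gamma,\theta}$ is within $CB_nn^{-\eta}\le n^{-c}$ of $x\beta_h^*$. A derivative of order $j\le3$ in $(\gamma,\theta)$ is therefore at most $CV^j(1+d)^6f_{\gamma,\theta}$ in absolute value.

If $d\le D_n$, then $f_{\gamma,\theta}\le2f_h^*\le Cf_0$. If $d>D_n$, then $(1+d)^6f_{\gamma,\theta}\le e^{-cD_n^2}\le f_0$. In both cases the derivative is at most $L_nV^jf_0$.

Expand $g^{\rm near}$ to second order in the $\theta_j$, and then expand in $\gamma$. The remainders total at most
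$$L_nV^3f_0\Big\{\sum_h\sum_{J_h}\alpha_j|\theta_j-\theta_h^*|^3+|\gamma||t|\Big\}\le L_nV^3f_0\,(n^{-1/2-\eta}+n^{-1+2\eta}).$$
This proves (b). Part (c) follows because $V\le L_n$ on $\mathcal W_n$ under (T2); for its last claim take $\eta=1/10$. ∎

**Lemma 4.** Under (T2), fix $M\ge M_0$, $a\in[1/2,1)$, and $\delta>0$. Then, w.p.a.1,
$$\hat\ell_M(n^{-a})\le\{(M-M_0)r(2a-1)/T+\delta\}\log n.$$

*Proof.* It suffices to consider $g\in\mathcal F_M(n^{-a})\cap\mathcal H_n$. We use Lemma 3 with a small $\eta$.

*Step 1: ranges of the parameters.* For every set $A$, we have $\sqrt{g(A)}\le\sqrt{f_0(A)}+H(g)$. Hence
$$g(A)\le f_0(A)+L_n\sqrt{f_0(A)/n}+L_n/n.\tag{12}$$

Choose $c$ such that, with positive probability, $V\le1/c$ and the smallest singular value of $X$ is at least $c$. Let $A$ be the part of this event on which $|y|>(\log n)^{2/3}$. Then $f_0(A)=o(1/n)$. A component with $|\beta_j|+\sigma_j>\log n$ would give $g(A)\ge c'n^{-a}$, contrary to (12). So all components have $|\beta_j|+\sigma_j\le\log n$. Since $f_0\ge e^{-D_n}$ when $V\le B_n$ and $|y|\le3B_n^2$, it follows that
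$$g(\mathcal W_n^c)=o(1/n)\quad\text{uniformly in }g.\tag{13}$$

For a far component $j$, take $A=\{|y-x\beta_j-z\gamma|\le\sigma_j\}$. Then $f_0(A)\le C\sigma_j^T$, and Lemma 3(c) gives
$$g(A)\ge(1-L_nn^{-1/2+2\eta})f_0(A)-1/n+cn^{-a}.$$
With (12), this yields $n^{-a}\le L_nn^{-1/2+2\eta}\sqrt{f_0(A)}$. Therefore $\sigma_j\ge\underline\sigma:=n^{-(2a-1+5\eta)/T}$.

*Step 2: cells.* Put two mixtures in the same cell if they have the same set of far indices and

- their vectors $t$ lie in the same grid cube of side $n^{-1/2-\eta}$;
- their $\gamma$, and each far $\beta_j$, lie in the same grid cubes of side $n^{-3\eta}\underline\sigma$;
- each far $\log\alpha_j$ and $\log\sigma_j$ lie in the same grid intervals of length $n^{-3\eta}$.

There are at most $M-M_0$ far components. Also $n^{-3\eta}\underline\sigma\ge n^{-1/2-6\eta}$, because $T\ge2$. By Step 1 and Lemma 3(a), the number of cells is at most
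$$N=n^{(M-M_0)r(2a-1)/T+C\eta},$$
with $C$ independent of $\eta$. Choose a nonrandom representative $g'$ of each nonempty cell. Since $\mathbb Ee^{\ell_n(g')}=1$, Markov's inequality gives $\max_{g'}\ell_n(g')\le\log N+\eta\log n$ w.p.a.1.

*Step 3: variation within a cell.* Let $g$ and $g'$ share a cell, let $j$ be far, and let $w\in\mathcal W_n$. Write $f_j,f_j'$ for the two $j$-th component densities and $\xi,\xi'$ for their standardized residual vectors. Then $|\xi-\xi'|\le Cn^{-3\eta}(|\xi'|+B_n)$.

If $|\xi'|\le D_n$, then $|\alpha_jf_j-\alpha_j'f_j'|\le L_nn^{-3\eta}\alpha_j'f_j'$. Otherwise both densities are at most $\underline\sigma^{-T}e^{-D_n^2/8}\le f_0/n$. By Lemma 3(c), the far part of $g'$ is at most $|g'-f_0|+L_nn^{-1/2+2\eta}f_0$. Using Lemma 3(b) for the near parts, we get
$$|g-g'|\le L_nn^{-\eta}\big(n^{-1/2}f_0+|g'-f_0|\big)\quad\text{on }\mathcal W_n.$$

On $\mathcal W_n$ we have $g'\ge f_0/2$, so $\int_{\mathcal W_n}(g'-f_0)^2/g'\le CH^2(g')\le L_n/n$. Hence $\psi=(g/g'-1)1_{\mathcal W_n}$ satisfies
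$$\|\psi\|_\infty\le L_nn^{-\eta},\qquad\|\psi\|_2^2\le2\int\psi^2g'\le L_nn^{-1-2\eta}.$$
By the Cauchy–Schwarz inequality and (13),
$$\mathbb E\psi=\int\psi\,(f_0-g')+\int_{\mathcal W_n}(g-g')=o(1/n).$$
Lemma 1 now gives $\ell_n(g)-\ell_n(g')\le\sum_i\psi(W_i)=o_p(1)$, uniformly over all cells. Taking $\eta$ small completes the proof. ∎

The last lemma shows that a light component gains little from groups of two or more units. It rests on a bound for the integral of a maximized likelihood, a quantity introduced by Shtarkov (1987).

**Lemma 5.** Under (T2), suppose that $\nu_n=n^{o(1)}$. For $I\subset\{1,\dots,n\}$, let
$$\Pi(I)=e^{-n\alpha}\prod_{i\in I}\frac{\alpha f_{\gamma,\theta}(W_i)}{f_0(W_i)}.$$
For every $\delta>0$ there is $\zeta\in(0,1/10)$ such that, w.p.a.1, for all $\alpha\in[\epsilon_n,2n^{\zeta-1}]$, $|\gamma|\le\gamma_n$, and $\theta\in\Theta$,
$$\sum_{|I|\ge2}\Pi(I)\le\Delta_n:=n^\delta\big(\omega_nn^{2r/(2T-r)}+n^{r/T}\big).$$

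*Proof.* Let $|I|=u$ and $N=uT$, and stack the units in $I$ as $(Y_I,X_I,Z_I)$. Let $\hat\mu=X_I\hat\beta+Z_I\hat\gamma$ be the point nearest to $Y_I$ subject to $|\hat\gamma|\le\gamma_n$. Put $\hat\sigma_I=|Y_I-\hat\mu|/\sqrt N$. Then
$$\Lambda_I:=\sup_{|\gamma|\le\gamma_n,\ \theta}\ \prod_{i\in I}\frac{f_{\gamma,\theta}(W_i)}{f_0(W_i)}=\frac{(2\pi e\hat\sigma_I^2)^{-N/2}}{\prod_{i\in I}f_0(W_i)}.$$

Let $E_I$ be the event that $W_i\in\mathcal W_n$ for all $i\in I$. On $E_I$ we have $|Y_i|\le D_n$, so $\hat\sigma_I\le D_n$ and $|X_I\hat\beta|\le3\sqrt uD_n$.

Fix $\tau\in(0,1/m)$ and $s\in[n^{-\tau},D_n]$. If $p\ge1$, then $m\ge2$ and so $\gamma_n\le s$. The possible values of $\hat\mu$ on $E_I$ therefore have an $(s/\sqrt N)$-net, depending only on the covariates, of size at most
$$(CuD_n/s)^r(1+CuB_n\gamma_n/s)^p\le L_nu^{r+p}s^{-r}.\tag{14}$$

*Step 1: fitted variances are not too small.* If $\hat\sigma_I\le s$, then $Y_I$ is within $2\sqrt Ns$ of the net. Since $f_0$ is bounded, for fixed $u$ we get $\Pr(E_I,\hat\sigma_I\le s)\le L_ns^{uT-r}$.

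Put $\tau_u=u/(uT-r)$. If $\tau>\tau_u$, a union bound shows that w.p.a.1 $\hat\sigma_I>n^{-\tau}$ for all $|I|=u$. The same then holds for all $|I|\ge u$, as one sees by keeping the $u$ units with the smallest residuals. Note that $\tau_2<1/m$ and $\tau_u\downarrow1/T$.

*Step 2: the integrated maximized likelihood.* Suppose that $s\le\hat\sigma_I\le s(1+1/N)$. Some net point $\mu$ has $|Y_I-\mu|\le\sqrt Ns(1+2/N)$. The normal density with mean $\mu$ and covariance $s^2I_N$ is then at least $e^{-4}(2\pi e\hat\sigma_I^2)^{-N/2}$ at $Y_I$.

Each such density, divided by $\prod_If_0(W_i)$, has conditional mean one. A geometric grid of at most $CN\log n$ values of $s$ covers $[n^{-\tau},D_n]$. By (14), uniformly in $u$,
$$\mathbb E[\Lambda_I;\ E_I,\ \hat\sigma_I>n^{-\tau}]\le L_nu^{r+p+1}n^{r\tau}.\tag{15}$$

*Step 3: summation.* Choose $\tau\in(\tau_2,1/m)$ with $r\tau<r\tau_2+\delta/2$. Choose $u_0\ge3$ and $\tau'\in(\tau_{u_0},1/m)$ with $r\tau'<r/T+\delta/2$. Choose $\zeta\in(0,1/10)$ with $(r+p+2)\zeta<\delta/2$.

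Let $w_u$ be the supremum of $\alpha^ue^{-n\alpha}$ over $\alpha\in[\epsilon_n,2n^{\zeta-1}]$. Then $\Pi(I)\le w_{|I|}\Lambda_I$. From $\binom nu\le n^u/u!$ we obtain
$$\binom nuw_u\le C\nu_n^{u_0}\omega_n\quad(2\le u<u_0),\qquad\binom nuw_u\le\min\{1,(2en^\zeta/u)^u\}\quad(u\ge u_0).$$

Apply Step 1 and (15), with $\tau$ for $u<u_0$ and with $\tau'$ for $u\ge u_0$. Restricted to an event of probability tending to one, $\sum_{|I|\ge2}w_{|I|}\Lambda_I$ has expectation at most
$$n^{o(1)}\big(\omega_nn^{r\tau}+n^{r\tau'+(r+p+2)\zeta}\big)=o(\Delta_n).$$
Markov's inequality completes the proof. ∎
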